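\documentclass{amsart}
\usepackage{amsmath,amssymb,float,algorithm,algpseudocode}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\K}{\mathbb{K}}
\newcommand{\J}{\mathbb{J}}
\newcommand{\V}{\mathbb{V}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\Ly}{\mathcal{L}}
\newcommand{\Nw}{\mathcal{N}}
\newcommand{\OO}{\mathcal{O}}
\newcommand{\uu}{\mathbf{u}}
\newcommand{\ee}{\mathsf{e}}
\newcommand{\off}{\operatorname{off}}
\newcommand{\interior}{\operatorname{int}}

\begin{document}

\title[A Componentwise Backward Stable NAL Method for SCP]{A Componentwise Backward Stable Newton Augmented Lagrangian Method for Symmetric Cone Programming}
\author{Claude}
\date{Autonomous unpublished manuscript}
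\subjclass[2020]{Primary 65G50, 65K05, 90C05, 90C22}
\keywords{symmetric cone, augmented Lagrangian method, componentwise backward error, finite precision, complexity bound}

\begin{abstract}
The linear systems of path-following methods deteriorate as the barrier parameter $\mu$ tends to zero. The known polynomial-time guarantees therefore use a number of digits proportional to $\ln(1/\mu)$ or to the logarithm of a normwise condition number. We show that neither is necessary. We construct a Newton augmented Lagrangian method for symmetric cone programming whose multiplier is the problem data. It decreases $\mu$ at the short-step rate, and its floating-point iterates are well centered for a problem in which every block of the data has a relative perturbation of at most $\epsilon$. For linear programs the blocks are the individual entries. In dimension $d$, a significand of $\log_2(1/\epsilon)+\log_2\ln(1/\mu)+\OO(\ln d)$ bits suffices for all data. From this we obtain a polynomial-time algorithm that, on every input, solves the optimality conditions or certifies infeasibility with small componentwise backward error. The algorithm also finds the optimal basis of a nondegenerate linear program in a precision governed by its componentwise condition number.
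\end{abstract}

\maketitle

\section{Introduction}

Symmetric cone programming (SCP) asks for the minimum of a linear function over an affine slice of a symmetric cone. We write the problem and its dual as
\begin{equation}\label{eq:PD}
\begin{aligned}
(\mathrm P)&\quad \min\{\langle c,x\rangle : \A x=b,\ x\in\K\},\\
(\mathrm D)&\quad \max\{b^\top y : \A^*y+s=c,\ s\in\K\}.
\end{aligned}
\end{equation}
Here $\K=\K_1\times\dots\times\K_n$, each $\K_j$ is the cone of squares of a simple Euclidean Jordan algebra $\J_j$, and $(\A x)_i=\sum_j\langle A_{ij},x_j\rangle$ for $1\le i\le m$. Half-lines, Lorentz cones and positive semidefinite cones give linear programming (LP), second-order cone programming and semidefinite programming (SDP). We call $A_{ij}$, $b_i$ and $c_j$ the \emph{blocks} of the data. We make no assumption on rank, feasibility or degeneracy.

Interior-point methods (IPMs) reach the barrier parameter $\mu$ in $\OO(\sqrt\nu\ln(1/\mu))$ Newton steps, where $\nu$ measures the rank of the cone \cite{Nesterov,Renegar}. The condition numbers of their Schur complement matrices can grow like $1/\mu^2$. For LP, a maximum weight basis preconditioner removes the dependence on $\mu$, but leaves a dependence on a condition measure of $\A$ that can be arbitrarily large \cite{MOT}.

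Augmented Lagrangian terms are another remedy \cite{PG}. Zhang, Diao, Liu and Dai \cite{ZDLD} combined them with a self-concordant barrier in their Newton augmented Lagrangian (NAL) method. With the aim of better accuracy and stability, they obtained condition numbers of order $1/\mu$, together with an iteration bound of order $1/\mu$. The same authors later proved the short-step bound for a related smoothing Newton method in exact arithmetic \cite{DDLZ}. Newton matrices of bounded norm are also used for single-precision computation in \cite{ATM}. These works lead to the question of how much precision path following really needs.

Several authors have analyzed rounding errors in IPMs. Wright \cite{Wright} and Gu \cite{Gu} explain the accuracy attained for LP and SDP. Cucker and Pe\~na \cite{CP} and Cheung and Cucker \cite{CC} give complete algorithms for LP in which the inverse of the unit roundoff is polynomial in a normwise condition number. For second-order conic systems, the bound of Cucker, Pe\~na and Roshchina \cite{CPR} involves the power $7/2$ of Renegar's condition number. The word length in \cite{GPV} grows with the logarithms of the condition number and of the inverse accuracy. Iterative refinement \cite{GS} calls a low-precision solver, but keeps solutions and residuals in high precision.

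Two issues remain. First, the number of digits grows in proportion to $\ln(1/\mu)$. Second, normwise guarantees ignore sparsity and scaling. For example, the system
\begin{equation}\label{eq:example}
x_1=1,\qquad x_{j+1}=2x_j\quad(1\le j<n),\qquad x\ge0,
\end{equation}
becomes infeasible when $-2^{1-n}x_n$ is added to the left side of its first equation. A normwise guarantee says nothing about it unless about $n$ bits are carried. For linear equations, the accepted answer to this difficulty is the componentwise backward error of Oettli and Prager \cite{OP}; see also Skeel \cite{Skeel}. In that spirit, we call $(\tilde\A,\tilde b,\tilde c)$ \emph{$\epsilon$-close} to the input if, for all $i$ and $j$,
\begin{equation}\label{eq:close}
\|\tilde A_{ij}-A_{ij}\|\le\epsilon\|A_{ij}\|,\qquad |\tilde b_i-b_i|\le\epsilon|b_i|,\qquad \|\tilde c_j-c_j\|\le\epsilon\|c_j\|.
\end{equation}
Such perturbations preserve zero blocks, and the notion is invariant under scalings of the constraints and of the variables $x_j$. For $\epsilon\le1/(2n)$, they change each variable in \eqref{eq:example} by a relative amount $\OO(n\epsilon)$. To our knowledge, no polynomial-time algorithm has been shown to achieve \eqref{eq:close} in a working precision close to $\epsilon$, even for LP.

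This paper addresses both issues. Its contributions are the following.
\begin{itemize}
\item We introduce an augmented Lagrangian function whose multiplier is the data $(\A,b,c)$. Each multiplier update changes every block by a relative amount $\OO(\rho)$, where $\rho$ is the penalty parameter. The Newton step comes from a system with condition number $\OO(d^5/\rho)$, whatever $\mu$ and the data are (Theorem~\ref{thm:cond}).
\item We prove that the floating-point iterates decrease $\mu$ at the short-step rate and lie near the central path of $\epsilon$-close data (Theorem~\ref{thm:shadow}). The number of bits depends on $\mu$ only through $\log_2\ln(1/\mu)$.
\item We obtain a polynomial-time algorithm with small componentwise backward error on every input (Theorem~\ref{thm:main}). It finds an exact infeasibility certificate for $\epsilon$-close data, or an exactly complementary pair whose componentwise relative residuals for such data are at most $\delta$. The tolerance $\delta$ may be far below the unit roundoff. The significand needs
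\[
\log_2(1/\epsilon)+\log_2\ln(d\Gamma/\delta)+\OO(\ln d)\quad\text{bits},
\]
where $\Gamma$ is the ratio of the largest to the smallest nonzero block norm. The first term is needed even for one equation in one unknown.
\end{itemize}
Three ingredients are borrowed: the homogeneous self-dual form \cite{YTM}, maximum weight bases for strongly graded systems \cite{Vavasis,MOT}, and the relative accuracy of Jacobi's method \cite{DV}.

Section~\ref{sec:prelim} collects background material. Section~\ref{sec:function} studies the augmented Lagrangian function, and Section~\ref{sec:method} turns it into a floating-point method. The main theorems are proved in Section~\ref{sec:analysis}. Section~\ref{sec:conclusion} concludes, and the appendix analyzes the Jacobi step.

\textbf{Notation.} We put $q=m+n+1$, $\nu=1+\sum_j\operatorname{rank}\J_j$ and $d=m+1+\sum_j\dim\J_j$. We assume that $m,n\ge1$ and that some block is nonzero. Constants in $\OO(\cdot)$ are absolute. The symbol $\Pi$ stands for a quantity bounded by $Cd^{C}$, with an absolute constant $C$ that may change between occurrences. In particular, these bounds do not depend on $\mu$, $\rho$, the data or the iteration number.

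\section{Preliminaries}\label{sec:prelim}

\subsection{Euclidean Jordan algebra}
The facts used here are in \cite[Chapters II--IV]{FK}. Consider a simple algebra with identity $e$ and the trace inner product. Put $\Ly(x)y=x\circ y$ and $P(x)=2\Ly(x)^2-\Ly(x^2)$. The eigenvalues of $\Ly(x)$ are the pairwise means of those of $x$, and the eigenvalues of $P(x)$ are their pairwise products. For invertible $x$, the map $P(x)$ is a bijection of the cone, and $P(x)^{-1}x=x^{-1}$. Moreover,
\[
P(P(x)y)=P(x)P(y)P(x),\qquad \det(P(x)y)=\det(x)^2\det(y).
\]
If $v^2=e$, then $P(v)$ is a symmetric orthogonal automorphism of the algebra, which we call a \emph{reflection}.

Fix a Jordan frame $f_1,\dots,f_r$ with Peirce spaces $\V_{kl}$. Let $w\in\V_{kl}$ with $k\ne l$. Then $w^2=\frac12\|w\|^2(f_k+f_l)$, and the only nonzero blocks of $\Ly(w)$ connect $\V_{kh}$ with $\V_{lh}$ for some $1\le h\le r$. All vectors are stored in an orthonormal basis $\{\ee_\alpha\}$ formed by the $f_k$ and by bases of the spaces $\V_{kl}$, $k<l$. For SDP these are the usual scaled matrix entries.

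For $x$ in the interior of the cone, define
\[
x_{(k)}=\langle x,f_k\rangle,\qquad \bar x=\sum_kx_{(k)}f_k,\qquad S_x=P(\bar x^{-1/2}),\qquad \off(x)=\|S_xx-e\|.
\]
The matrix $S_x$ is diagonal and equals $(x_{(k)}x_{(l)})^{-1/2}$ on $\V_{kl}$. The facts above give
\begin{equation}\label{eq:diag}
P(x)^{-1}=S_xP(S_xx)^{-1}S_x,\qquad
\tfrac12S_x^2\preceq P(x)^{-1}\preceq2S_x^2\quad\text{if }\off(x)\le\tfrac14.
\end{equation}

\subsection{Self-concordance}
The barrier $\phi(x)=-\ln\det x$ is standard self-concordant, with $\nabla\phi(x)=-x^{-1}$ and $\nabla^2\phi(x)=P(x)^{-1}$. Let $\Phi$ be a nondegenerate standard self-concordant function with domain $\Omega$. Write $\|\xi\|_z^2=\langle\xi,\nabla^2\Phi(z)\xi\rangle$, and mark dual norms by a star. If $r=\|\xi\|_z<1$, then $z+\xi\in\Omega$ and \cite{Nesterov,Renegar}
\begin{gather}
(1-r)\|\eta\|_z\le\|\eta\|_{z+\xi}\le(1-r)^{-1}\|\eta\|_z,\label{eq:sc1}\\
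\|\nabla\Phi(z+\xi)-\nabla\Phi(z)-\nabla^2\Phi(z)\xi\|_z^*\le r^2/(1-r),\label{eq:sc2}\\
r-\ln(1+r)\le\Phi(z+\xi)-\Phi(z)-\langle\nabla\Phi(z),\xi\rangle\le-r-\ln(1-r).\label{eq:sc3}
\end{gather}
The left inequality in \eqref{eq:sc3} holds for every $r$, provided that $z+\xi\in\Omega$.

\subsection{Floating-point arithmetic}
We use the standard model \cite{Higham}. Arithmetic operations and square roots have relative error at most $\uu$. Comparisons and multiplications by powers of two are exact, and overflow and underflow are disregarded. The input consists of floating-point numbers. The entries of the fixed matrices $\Ly(\ee_\alpha)$ are available with relative error at most $\uu$.

Two standard results are needed. An inner product $\sum_ka_kb_k$ of length at most $\Pi$ is computed with error at most $\Pi\uu\sum_k|a_kb_k|$. Householder QR solves a linear system of order $\OO(d)$ with normwise relative backward errors at most $\Pi\uu$ in the matrix and the right side \cite[Chapters 3 and 19]{Higham}.

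\section{An augmented Lagrangian function with the data as multiplier}\label{sec:function}

The homogeneous self-dual form of \eqref{eq:PD} has the variable $z=(y,x,\tau)$, with $\tau\ge0$, and the skew-symmetric operator
\begin{equation}\label{eq:M}
z\mapsto\bigl(\A x-b\tau,\ c\tau-\A^*y,\ b^\top y-\langle c,x\rangle\bigr).
\end{equation}
We describe it by a graph on $q$ nodes. There is a \emph{free} node for each $y_i$, and a \emph{conic} node for each $x_j$ and for $\tau$. The component of $z$ at node $i$ is written $z_i$, and its rank is $\nu_i$, with $\nu_i=0$ at free nodes. Each nonzero block defines a directed edge $ij$ and a datum $D_{ij}$. The datum is $A_{ij}$ on the edge from $y_i$ to $x_j$, it is $-b_i$ from $y_i$ to $\tau$, and it is $-c_j$ from $\tau$ to $x_j$. Thus the tail of every edge is scalar and its head is conic. Adjacency ignores directions.

Define the product $\wedge$ and, for any edge data $D$, the operator $M_D$ by
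\[
(\xi\wedge\eta)_{ij}=\xi_i\eta_j-\eta_i\xi_j,\qquad
\langle\xi,M_D\eta\rangle=\langle D,\xi\wedge\eta\rangle:=\sum_{ij}\langle D_{ij},(\xi\wedge\eta)_{ij}\rangle .
\]
For the input data $D^0$, the operator $M_{D^0}$ is \eqref{eq:M}. After multiplying all data by one power of two, we can fix floating-point weights $a_{ij}$ such that
\[
\tfrac12a_{ij}\le\|D^0_{ij}\|\le a_{ij}\le1,\qquad \|D^0_{ij}\|\ge1/(4\Gamma).
\]
They define the mutually dual norms
\[
\|X\|_a^2=\sum_{ij}a_{ij}^2\|X_{ij}\|^2,\qquad |E|^2=\sum_{ij}a_{ij}^{-2}\|E_{ij}\|^2 .
\]
The method changes the data as it runs. Until Theorem~\ref{thm:shadow}, which verifies this, we assume $\|D_{ij}\|\le2a_{ij}$, so that $|D|\le2d$. Everything up to and including that theorem also applies to an induced subgraph containing $\tau$. In that case $\nu$ is the total rank of the subgraph, and $d$ is kept as an upper bound.

Let $\Omega$ be the set of all $z$ whose conic components are interior, and put
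\[
\Phi(z)=\tfrac12\|z\|^2+\sum_{j\ \mathrm{conic}}\phi(z_j),\qquad
g(z,D,\mu)=\nabla\Phi(z)+\mu^{-1}M_Dz .
\]
The equation $g=0$ defines a central path with a quadratic term proportional to $\mu$; see \cite{PG,CSO} for related paths. Since $P(z_j)\preceq\|z_j\|^2I$,
\begin{equation}\label{eq:rel}
\|\xi_j\|^2\le\|z_j\|^2\langle\xi_j,P(z_j)^{-1}\xi_j\rangle\le\|z_j\|^2\|\xi\|_z^2\qquad\text{at conic nodes}.
\end{equation}

Fix $0<\rho\le1$. At a point $z\in\Omega$, consider
\[
\Lambda_z(\xi)=\Phi(z+\xi)+\frac1\mu\langle D,\xi\wedge z\rangle+\frac{\rho^2}{2\mu^2}\|\xi\wedge z\|_a^2 .
\]
This is an augmented Lagrangian function for the constraint $\xi\wedge z=0$, with multiplier $D/\mu$. Its gradient at $0$ is $g$. Its Hessian at $0$, denoted by $\mathcal H$, defines a norm and a merit function:
\[
\|\xi\|_{z,\mu}^2=\|\xi\|_z^2+(\rho/\mu)^2\|\xi\wedge z\|_a^2,\qquad
\theta(z,D,\mu)=\|g(z,D,\mu)\|_{z,\mu}^* .
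\]
The usual multiplier update is $D\mapsto D+E(\xi)$, where $E(\xi)_{ij}=(\rho^2/\mu)a_{ij}^2(\xi\wedge z)_{ij}$. By construction,
\begin{equation}\label{eq:E}
\mathcal H\xi=\nabla^2\Phi(z)\xi+\mu^{-1}M_{E(\xi)}z,\qquad |E(\xi)|\le\rho\|\xi\|_{z,\mu}.
\end{equation}

The analysis rests on the next inequality. It shows that the penalty on $\xi\wedge z$ controls $\xi\wedge\eta$ for every $\eta$.

\begin{lemma}\label{lem:wedge}
For $z\in\Omega$ and all $\xi,\eta$,
\begin{equation}\label{eq:wedge}
(\rho/\mu)\|\xi\wedge\eta\|_a\le\sqrt2\,\|\xi\|_{z,\mu}\|\eta\|_{z,\mu}.
\end{equation}
For all edge data $E$,
\begin{equation}\label{eq:ME}
\|\mu^{-1}M_Ez\|_{z,\mu}^*\le|E|/\rho,\qquad
\|\mu^{-1}M_E\xi\|_{z,\mu}^*\le\sqrt2\,(|E|/\rho)\|\xi\|_{z,\mu}.
\end{equation}
If $r=\|\xi\|_{z,\mu}\le\frac14$, then $\|\eta\|_{z+\xi,\mu}\ge(1-2r)\|\eta\|_{z,\mu}$.
\end{lemma}

\begin{proof}
Restrict all vectors to one edge $ij$. Write $\xi=tz+\xi'$ and $\eta=t'z+\eta'$, with $\xi'_j$ and $\eta'_j$ orthogonal to $z_j$. The two terms of $\xi\wedge z=\xi_i'z_j-z_i\xi_j'$ are orthogonal, so $|\xi'_i|\le\|\xi\wedge z\|/\|z_j\|$. Also,
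\[
\xi\wedge\eta=\bigl(t'\,\xi\wedge z+\xi_i'\eta_j'\bigr)-\bigl(t\,\eta\wedge z+\eta_i'\xi_j'\bigr).
\]
The first bracket has norm at most
\[
\Bigl(|t'|+\frac{\|\eta_j'\|}{\|z_j\|}\Bigr)\|\xi\wedge z\|
\le\sqrt2\,\frac{\|\eta_j\|}{\|z_j\|}\|\xi\wedge z\|,
\]
and the second is symmetric to it. Using \eqref{eq:rel} and summing over the edges, we obtain
\[
\|\xi\wedge\eta\|_a\le\sqrt2\bigl(\|\eta\|_z\|\xi\wedge z\|_a+\|\xi\|_z\|\eta\wedge z\|_a\bigr).
\]
The Cauchy--Schwarz inequality gives \eqref{eq:wedge}. Both parts of \eqref{eq:ME} then follow from $\langle\eta,M_E\xi\rangle\le|E|\,\|\eta\wedge\xi\|_a$.

Finally, replace $z$ by $z+\xi$. By \eqref{eq:sc1} and \eqref{eq:wedge}, the numbers $\|\eta\|_z$ and $(\rho/\mu)\|\eta\wedge z\|_a$ change by at most $\frac43r\|\eta\|_{z,\mu}$ and $\sqrt2\,r\|\eta\|_{z,\mu}$. Since $\frac{16}9+2<4$, the last claim follows.
\end{proof}

A small merit value means that $z$ is well centered, in the ordinary sense, for slightly different data.

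\begin{lemma}\label{lem:nbhd}
Suppose that $\theta=\theta(z,D,\mu)\le\frac1{10}$.
\begin{enumerate}
\item[(i)] $\bigl|\|z\|-\sqrt\nu\bigr|\le\theta$ and $\|\nabla\Phi(z)\|_z^*\le2\sqrt\nu+\theta$.
\item[(ii)] $\theta(z,D,\mu/(1+\alpha))\le\theta+3\alpha\sqrt\nu$ for every $\alpha\ge0$.
\item[(iii)] There is $\tilde D$ with $|\tilde D-D|\le\rho\theta$ and $\|g(z,\tilde D,\mu)\|_z^*\le\theta$. There is also a vector $s$, zero at the free nodes and in the cone at the conic nodes, such that
\begin{equation}\label{eq:slack}
\|M_{\tilde D}z-s\|\le2\nu\mu,\qquad \langle z,s\rangle\le2\nu\mu .
\end{equation}
\end{enumerate}
\end{lemma}

\begin{proof}
Since $z\wedge z=0$, we have $\langle g,z\rangle=\|z\|^2-\nu$ and $\|z\|_{z,\mu}^2=\|z\|^2+\nu$. Hence $\bigl|\|z\|^2-\nu\bigr|\le\theta(\|z\|+\sqrt\nu)$. Together with $\|\nabla\Phi(z)\|_z^*\le\|z\|+\sqrt\nu$, this proves (i). In (ii) the new residual is $(1+\alpha)g-\alpha\nabla\Phi(z)$, and decreasing $\mu$ does not increase the dual norm. So (ii) follows from (i).

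For (iii), put $\eta=\mathcal H^{-1}g$ and $\tilde D=D-E(\eta)$. Then $\|\eta\|_{z,\mu}=\theta$, and \eqref{eq:E} gives $g(z,\tilde D,\mu)=\nabla^2\Phi(z)\eta$. This equation reads $M_{\tilde D}z=s+\mu(\eta-z)$, where $s_j=\mu P(z_j)^{-1}(z_j+\eta_j)$ at the conic nodes. These vectors lie in their cones because $z+\eta\in\Omega$. Finally, $\|\eta-z\|\le\sqrt\nu+2\theta$ and $\langle z,s\rangle\le\mu(\nu+\theta\sqrt\nu)$.
\end{proof}

Linearizing $g(z+\xi,D+E(\xi),\mu)=0$ gives the Newton equation $\Nw\xi=-g$, where $\Nw=\mathcal H+\mu^{-1}M_D$. By skew-symmetry and \eqref{eq:ME},
\begin{equation}\label{eq:N}
\langle\xi,\Nw\xi\rangle=\|\xi\|_{z,\mu}^2,\qquad \|\Nw\xi\|_{z,\mu}^*\le(4d/\rho)\|\xi\|_{z,\mu}.
\end{equation}

\begin{lemma}\label{lem:newton}
Suppose that $\theta(z,D,\mu)\le\frac1{20}$,
\[
\|\Nw\xi+g\|_{z,\mu}^*\le\tfrac1{200},\qquad |D^+-D-E(\xi)|\le\tfrac\rho{200}.
\]
Then $\|\xi\|_{z,\mu}\le0.055$, $|D^+-D|\le0.06\rho$ and $\theta(z+\xi,D^+,\mu)\le\frac1{45}$.
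\end{lemma}

\begin{proof}
The first two bounds follow from \eqref{eq:N} and \eqref{eq:E}. The new residual is
\begin{multline*}
(\Nw\xi+g)+\bigl[\nabla\Phi(z+\xi)-\nabla\Phi(z)-\nabla^2\Phi(z)\xi\bigr]\\
+\mu^{-1}M_{D^+-D-E(\xi)}z+\mu^{-1}M_{D^+-D}\xi .
\end{multline*}
By \eqref{eq:sc2} and \eqref{eq:ME}, the norms $\|\cdot\|^*_{z,\mu}$ of these terms are at most $0.005$, $0.0033$, $0.005$ and $0.0047$. Lemma~\ref{lem:wedge} now gives $\theta(z+\xi,D^+,\mu)\le0.018/0.89<\frac1{45}$.
\end{proof}

When $\mu$ is far below $\uu$, merely rounding $z$ can be a very long step in the norm $\|\cdot\|_{z,\mu}$. It is nevertheless harmless, because it can be charged to the data.

\begin{lemma}\label{lem:round}
Suppose that $\theta(z,D,\mu)\le\frac1{10}$ and $\omega\le\frac1{10}$. Let $\|z'-z\|_z\le\omega$, let $|z'_i-z_i|\le\omega|z_i|$ at every free node, and let $|D'-D|\le\omega$. Then
\[
\theta(z',D',\mu)\le\theta(z,D,\mu)+\OO(d\omega/\rho).
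\]
\end{lemma}

\begin{proof}
Let $T$ be block diagonal, with $T_i=I+(z_i'-z_i)z_i^\top/\|z_i\|^2$, or $T_i=1$ if $z_i=0$. Then $Tz=z'$. By \eqref{eq:rel} and the hypotheses, $\|T_i-I\|\le\omega$ and $\|T\eta-\eta\|_z\le2\omega\|\eta\|_z$. As the tail of an edge is scalar,
\[
(T\eta\wedge z')_{ij}=T_iT_j(\eta\wedge z)_{ij}.
\]
With \eqref{eq:sc1}, this yields $\|T\eta\|_{z',\mu}\ge(1-3\omega)\|\eta\|_{z,\mu}$. Put $D''_{ij}=T_iT_j^\top D'_{ij}$, so that $|D''-D|=\OO(d\omega)$. Then
\begin{multline*}
\langle g(z',D',\mu),T\eta\rangle-\langle g(z,D,\mu),\eta\rangle\\
=\bigl[\langle\nabla\Phi(z'),T\eta\rangle-\langle\nabla\Phi(z),\eta\rangle\bigr]+\mu^{-1}\langle D''-D,\eta\wedge z\rangle .
\end{multline*}
The bracket is $\OO(\sqrt\nu\,\omega)\|\eta\|_z$ by \eqref{eq:sc2} and Lemma~\ref{lem:nbhd}(i). The last term is $\OO(d\omega/\rho)\|\eta\|_{z,\mu}$. Since $T$ is invertible, the claim follows.
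\end{proof}

\section{A Newton augmented Lagrangian method}\label{sec:method}

By \eqref{eq:N}, the Newton operator is well conditioned in the norm $\|\cdot\|_{z,\mu}$. We now construct a spanning family of vectors in which this can be exploited numerically. Assume that $\off(z_j)\le\frac1{10}$ at every conic node.

Add a root $0$ to the graph and join it to every node. Give the edges the weights
\[
w_{0i}=\|z_i\|^2+\nu_i,\qquad w_{ij}=(\rho/\mu)^2a_{ij}^2\|z_i\|^2\|z_j\|^2 .
\]
For scalars $t_i$, with $t_0=0$, we then have
\begin{equation}\label{eq:laplace}
\|(t_iz_i)_i\|_{z,\mu}^2=\sum w_{ij}(t_i-t_j)^2,
\end{equation}
where the sum includes the edges at the root. Take a maximum spanning tree for the computed weights, which are within a factor $\sqrt2$ of the true ones. Let $\pi(i)$ be the parent of $i$. Let $z^{[i]}$ agree with $z$ on $i$ and its descendants, and vanish elsewhere.

The family $\mathcal B$ consists of all coordinate vectors $\ee_\alpha$, at free and conic nodes, and of those $z^{[i]}$ whose subtree contains a conic node. It has at most $2d$ members. For $v\in\mathcal B$, let $n_v$ be a floating-point number within a factor $2$ of $\|v\|_{z,\mu}$. Let $B$ be the matrix with columns $v/n_v$.

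\begin{lemma}\label{lem:frame}
For all $p$ and $r$, $\|Bp\|_{z,\mu}\le\sqrt{8d}\,\|p\|$ and $\|r\|_{z,\mu}^*\le4d^{3/2}\|B^\top r\|$.
\end{lemma}

\begin{proof}
The first bound holds because each column has norm at most $2$. For the second, it suffices by duality to write every $\xi$ as $\sum_v\gamma_vv$ with $\sum_v\gamma_v^2\|v\|_{z,\mu}^2\le4d^3\|\xi\|_{z,\mu}^2$. Normalize $\|\xi\|_{z,\mu}=1$. Let $\xi'_i=t_iz_i$ be the orthogonal projection of $\xi_i$ onto the span of $z_i$, with $t_i=0$ if $z_i=0$. Put $\xi''=\xi-\xi'$.

The vector $(\xi'\wedge z)_{ij}$ is either zero or the projection of $(\xi\wedge z)_{ij}$ onto the span of $z_j$. By \eqref{eq:rel}, $\sum_iw_{0i}t_i^2\le\nu\|\xi\|_z^2$. Hence $\|\xi'\|_{z,\mu}^2\le\nu$ and $\|\xi''\|_{z,\mu}^2\le4\nu$.

Telescoping along the tree gives $\xi'=\sum_i(t_i-t_{\pi(i)})z^{[i]}$. By \eqref{eq:laplace}, $\|z^{[i]}\|_{z,\mu}^2$ is the total weight of the edges leaving the subtree of $i$. There are at most $d^2$ such edges, and each has weight at most $2w_{i\pi(i)}$ because the tree is maximal. Using \eqref{eq:laplace} again,
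\[
\sum_i(t_i-t_{\pi(i)})^2\|z^{[i]}\|_{z,\mu}^2\le2d^2\|\xi'\|_{z,\mu}^2\le2d^3 .
\]
A subtree without a conic node is a single free node $i$. Its term is a multiple of a coordinate vector, and if the term is nonzero then $\xi''_i=0$.

For $\xi''$, put $\kappa_i=(\rho/\mu)^2\sum_{j\sim i}a_{ij}^2\|z_j\|^2$, where $j$ runs over the neighbors of $i$. The two terms of $(\xi''\wedge z)_{ij}$ are orthogonal. Therefore
\[
\|\xi''\|_{z,\mu}^2=\|\xi''\|_z^2+\sum_i\kappa_i\|\xi_i''\|^2,\qquad
\|\ee_\alpha\|_{z,\mu}^2=\|\ee_\alpha\|_z^2+\kappa_i
\]
for each coordinate $\alpha$ at node $i$. Now \eqref{eq:diag} gives
\[
\sum_\alpha(\xi''_\alpha)^2\|\ee_\alpha\|_{z,\mu}^2\le4\|\xi''\|_{z,\mu}^2\le16d .
\]
Since $d\ge3$, the two contributions add up to at most $4d^3$.
\end{proof}

The family $\mathcal B$ is linearly dependent, so we add a small shift. The search direction is $\xi=Bp$, where
\begin{equation}\label{eq:system}
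Gp=-B^\top g,\qquad G=B^\top\Nw B+\beta I,\qquad \beta=1/(2000d^3).
\end{equation}

\begin{theorem}\label{thm:cond}
We have $\|G\|\le33d^2/\rho$ and $\|G^{-1}\|\le2000d^3$. Thus $G$ has condition number $\OO(d^5/\rho)$, independently of $\mu$ and of the data. If $\theta(z,D,\mu)\le\frac1{20}$, then the solution of \eqref{eq:system} satisfies $4d^{3/2}\beta\|p\|\le\frac1{400}$.
\end{theorem}

\begin{proof}
The bound on $\|G\|$ follows from \eqref{eq:N} and Lemma~\ref{lem:frame}. The bound on $\|G^{-1}\|$ follows from $p^\top Gp=\|Bp\|_{z,\mu}^2+\beta\|p\|^2$. At the solution, this expression is at most $\theta\|Bp\|_{z,\mu}$. Hence $\beta\|p\|^2\le\theta^2/4$, which gives the last claim.
\end{proof}

The system is assembled from the formulas
\begin{equation}\label{eq:entries}
\begin{aligned}
\langle v,\Nw v'\rangle&=\langle v,\nabla^2\Phi(z)v'\rangle+\mu^{-1}\langle E(v'),v\wedge z\rangle+\mu^{-1}\langle D,v\wedge v'\rangle,\\
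\langle v,g\rangle&=\langle v,\nabla\Phi(z)\rangle+\mu^{-1}\langle D,v\wedge z\rangle .
\end{aligned}
\end{equation}
The barrier terms are evaluated through the factorization in \eqref{eq:diag}, using $z_j^{-1}=P(z_j)^{-1}z_j$. The products $\wedge$ need no subtraction. Indeed, let $v,v'\in\mathcal B\cup\{z\}$. If both $v_iv_j'$ and $v_i'v_j$ are nonzero, then $v$ and $v'$ both agree with $z$ at $i$ and $j$, and we set $(v\wedge v')_{ij}=0$. Otherwise $(v\wedge v')_{ij}$ is, up to sign, a single product.

\begin{lemma}\label{lem:assembly}
Let $\theta(z,D,\mu)\le\frac1{10}$. The norms $\|v\|_{z,\mu}$, $v\in\mathcal B$, are computed with relative error at most $\Pi\uu$. The entries of $G$ and $B^\top g$ are computed with absolute error at most $\Pi\uu/\rho$.
\end{lemma}

\begin{proof}
Every coordinate of $v\wedge v'$, $v\wedge z$, $E(v)$ and $S_{z_j}v_j$ is obtained with relative error $\OO(\uu)$. The matrices $P(S_{z_j}z_j)$ have their eigenvalues in $[0.81,1.21]$. By the inner product bound and \eqref{eq:diag}, the first two terms of $\langle v,\Nw v'\rangle$ have errors at most $\Pi\uu\|v\|_{z,\mu}\|v'\|_{z,\mu}$. For $v=v'$ their sum is $\|v\|_{z,\mu}^2$. By \eqref{eq:wedge}, the third term has error at most
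\[
\Pi\uu\,\mu^{-1}|D|\,\|v\wedge v'\|_a\le(\Pi\uu/\rho)\|v\|_{z,\mu}\|v'\|_{z,\mu}.
\]
Since $\|z\|_z\le\Pi$, the two terms of $\langle v,g\rangle$ have errors at most $\Pi\uu\|v\|_z$ and $(\Pi\uu/\rho)\|v\|_{z,\mu}$. It remains to divide by the numbers $n_v$.
\end{proof}

The condition $\off(z_j)\le\frac1{10}$ has to be restored after each step. We do this by Jacobi reflections, applied to both the iterate and the data.

\begin{lemma}\label{lem:jacobi}
Let $x\in\interior\K_j$ be a floating-point vector with $\off(x)\le\frac15$, and let $\uu\le1/\Pi$. At most $24d$ floating-point steps transform $x$ into an interior vector with $\off\le\frac1{10}$. Each step replaces the current $x$ by $Q(x+\Delta x)$, where $Q$ is an exact reflection and $\|P(x)^{-1/2}\Delta x\|\le\Pi\uu$. The same $Q$ can be applied to any other vector with normwise relative error at most $\Pi\uu$.
\end{lemma}

\begin{proof}
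See Appendix~\ref{app:jacobi}, which also specifies the steps.
\end{proof}

\begin{algorithm}[H]
\caption{NAL method with the data as multiplier}\label{alg:nal}
\begin{algorithmic}
\State \textbf{Step 1:} Input $\rho$ and $N$. Set $D:=D^0$ and $\mu:=40d^2$. Set $z_j:=e$ at conic nodes and $z_i:=0$ at free nodes.
\State \textbf{Step 2:} Set $\mu:=\mu/(1+1/(200\sqrt\nu))$.
\State \textbf{Step 3:} Form $\mathcal B$, and let the $n_v$ be the computed norms. Assemble \eqref{eq:system} from \eqref{eq:entries} and solve it by Householder QR.
\State \textbf{Step 4:} Set $D:=D+\sum_v(p_v/n_v)E(v)$ and then $z:=z+\sum_v(p_v/n_v)v$.
\State \textbf{Step 5:} At each conic node $j$, apply the reflections of Lemma~\ref{lem:jacobi} to $z_j$ and to all $D_{ij}$. Accumulate their product.
\State \textbf{Step 6:} If fewer than $N$ iterations have been made, go to Step 2. Otherwise apply the transposed accumulated products to $z$ and return the result $\hat z$.
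\end{algorithmic}
\end{algorithm}

One iteration takes $\OO(d^4)$ arithmetic operations if no sparsity is used. The form of Step 4 matters. The multiplier update is a combination of the accurately computed $E(v)$, and is not formed from a rounded search direction.

\section{Complexity and backward error analysis}\label{sec:analysis}

We first show that Algorithm~\ref{alg:nal} can be run for $1/\rho$ iterations with a unit roundoff that is smaller than $\rho$ only by a polynomial factor.

\begin{theorem}\label{thm:shadow}
There is an absolute constant $C$ with the following property. Let $1\le N\le1/\rho$ and $\uu\le\rho/(Cd^C)$. Then Algorithm~\ref{alg:nal} does not break down, and it ends with
\[
\mu\le40d^2\exp\bigl(-N/(400\sqrt\nu)\bigr).
\]
There are data $\tilde D$ and a point $z\in\Omega$ such that
\[
|\tilde D-D^0|\le N\rho,\qquad \|\hat z_i-z_i\|\le N\rho\|z_i\|\ \text{ for all } i,\qquad \|g(z,\tilde D,\mu)\|_z^*\le\tfrac1{40}.
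\]
Moreover, $\bigl|\|z\|-\sqrt\nu\bigr|\le\frac1{40}$, and there is a vector $s$ as in Lemma~\ref{lem:nbhd}\,(iii).
\end{theorem}

\begin{proof}
We show by induction that every iteration starts with
\begin{equation}\label{eq:inv}
z\in\Omega,\qquad \theta(z,D,\mu)\le\tfrac1{40},\qquad \off(z_j)\le\tfrac1{10},
\end{equation}
and that, apart from exact reflections, it changes $D$ by at most $\rho/10$ in the norm $|\cdot|$. As $N\rho\le1$, this also keeps $\|D_{ij}\|\le2a_{ij}$. The constant $C$ is chosen so that the finitely many terms $\Pi\uu/\rho$ below are as small as stated.

Initially $\nabla\Phi(z)=0$ and $\|M_Dz\|\le d^2$, so \eqref{eq:inv} holds. Step 2 divides $\mu$ by $1+\alpha$, where $1/(300\sqrt\nu)\le\alpha\le1/(120\sqrt\nu)$. This gives the bound on $\mu$. By Lemma~\ref{lem:nbhd}(ii), we have $\theta\le\frac1{20}$ after this step.

\emph{The linear system.} Let $p$ be the exact solution of \eqref{eq:system} and $\hat p$ the computed one. By Lemma~\ref{lem:assembly}, Theorem~\ref{thm:cond} and the stability of QR, the vector $\hat p$ solves a system whose matrix and right side are within $\Pi\uu/\rho$ of the exact ones. Since $\|G^{-1}\|$ and $\|B^\top g\|$ are at most $\Pi$, we get
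\[
\|\hat p\|\le\Pi,\qquad \|G(\hat p-p)\|+\|\hat p-p\|\le\Pi\uu/\rho .
\]
Let $\xi=B\hat p$, evaluated exactly. Then $B^\top(\Nw\xi+g)=G(\hat p-p)-\beta\hat p$. Lemma~\ref{lem:frame} and Theorem~\ref{thm:cond} give
\begin{equation}\label{eq:res}
\|\Nw\xi+g\|_{z,\mu}^*\le\tfrac1{400}+\Pi\uu/\rho .
\end{equation}
In particular, $\|\xi\|_{z,\mu}\le\frac12$ by \eqref{eq:N}.

\emph{The update.} Let $D^+$ and $z^+$ be the results of Step 4. As $|D|\le2d$ and $|E(v)|/n_v\le2\rho$, we have $|D^+-D-E(\xi)|\le\Pi\uu$. Put $\ell_\alpha=1/\|\ee_\alpha\|_{z,\mu}$. Each $v=z^{[i]}\in\mathcal B$ has $n_v\ge\frac12$, because its subtree contains a conic node. The error $\Delta=z^+-z-\xi$ therefore satisfies
\begin{equation}\label{eq:Delta}
|\Delta_\alpha|\le\Pi\uu\,(|z_\alpha|+\ell_\alpha)\qquad\text{for every coordinate }\alpha .
\end{equation}
We have $\ell_\alpha\|\ee_\alpha\|_z\le1$, and $|z_\alpha|\,\|\ee_\alpha\|_z\le\Pi$ by \eqref{eq:diag} and Lemma~\ref{lem:nbhd}(i). Hence $\sum_\alpha|\Delta_\alpha|\,\|\ee_\alpha\|_z\le\Pi\uu$.

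Cancellation can occur at a free node $i$, so these nodes need more care. Let $\gamma=\max\{0,|\xi_i|-\frac12|z_i|\}$. Then $\gamma\le\|\xi\|_z$, and \eqref{eq:rel} gives $\gamma\|z_j\|\le\|(\xi\wedge z)_{ij}\|$ for every neighbor $j$. Summing the weighted squares shows that $\gamma\le\ell_i\|\xi\|_{z,\mu}\le\ell_i/2$. Thus $|z_i|\le2|z_i+\xi_i|+\ell_i$, and \eqref{eq:Delta} becomes
\[
|\Delta_i|\le\Pi\uu\,(|z_i+\xi_i|+\ell_i).
\]
Obtain $\xi'$ from $\xi$ by adding $\Delta_i$ at those free nodes where $|z_i+\xi_i|\le\ell_i$. Then $\|\xi'-\xi\|_{z,\mu}\le\Pi\uu$. By \eqref{eq:res}, \eqref{eq:N} and \eqref{eq:E}, Lemma~\ref{lem:newton} applies to $\xi'$ and $D^+$. At the other free nodes, $|\Delta_i|\le\Pi\uu|z_i+\xi_i'|$. So Lemma~\ref{lem:round} applies to the passage from $z+\xi'$ to $z^+$, with $\omega=\Pi\uu$. We conclude that
\[
\theta(z^+,D^+,\mu)\le\tfrac1{45}+\Pi\uu/\rho,\qquad |D^+-D|\le0.06\rho,\qquad \|z^+-z\|_z\le0.06 .
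\]

\emph{The reflections.} By the factorization in \eqref{eq:diag}, $\|S_{z_j}(z_j^+-z_j)\|\le1.1\cdot0.06$. The vector $S_{z_j}z_j^+$ thus has diagonal entries at least $0.934$ and an off-diagonal part of norm at most $0.166$. Hence $\off(z_j^+)\le\frac15$, and Lemma~\ref{lem:jacobi} applies.

The merit function is unchanged when one exact reflection is applied to $z_j$ and to all $D_{ij}$. By \eqref{eq:rel} and Lemma~\ref{lem:round}, each of the at most $24d^2$ computed reflections raises it by at most $\Pi\uu/\rho$. Each also perturbs the data by at most $\Pi\uu$. This restores \eqref{eq:inv} and completes the induction.

At the end, apply Lemma~\ref{lem:nbhd} and undo all reflections exactly. This defines $z$, $s$ and $\tilde D$, with $|\tilde D-D^0|\le N\rho/10+\rho/40$. The accumulated products have errors at most $N\Pi\uu$, which gives the bound on $\hat z-z$.
\end{proof}

\begin{remark}
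For $\mu\le\frac12$, the value $\mu$ is reached with $N=\OO(\sqrt\nu\ln(d/\mu))$. The choice $\rho=\epsilon/(2N)$ makes $\tilde D$ $\epsilon$-close to the input. The condition numbers and the required value of $1/\uu$ are then at most $\Pi\ln(1/\mu)/\epsilon$, for all data.
\end{remark}

It remains to turn a well-centered point into a solution. A small absolute residual is not enough, because all terms of an equation may be small. We therefore keep only the nodes above a gap in the norms $\|z_i\|$. If these nodes carry no information about $\tau$, we remove them and repeat.

Let $0<\delta\le\epsilon\le\frac12$, $L=\ln(d\Gamma/\delta)$ and $a_{\min}=\min a_{ij}$. Choose a power of two $\zeta$ and an integer $N$ such that
\[
\zeta\le\frac{\delta a_{\min}}{2000d^2},\qquad 80d^3\exp\bigl(-N/(400\sqrt\nu)\bigr)\le\zeta^{2q+2}.
\]
This can be done with $\ln(1/\zeta)=\OO(L)$ and $N=\OO(\sqrt\nu\,qL)$. Choose $\rho$ between $\epsilon/(128N)$ and $\epsilon/(64N)$, and put $\chi=\zeta^{q+2}$. For any $z=(y,x,\tau)$, define
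\[
\sigma_i(z)=\sum_{j\sim i}a_{ij}\|z_j\| .
\]
We split $\sigma_\tau(z)=\sigma_b+\sigma_c$ into the contributions of $y$ and of $x$.

\begin{algorithm}[H]
\caption{Componentwise backward stable solution of \eqref{eq:PD}}\label{alg:outer}
\begin{algorithmic}
\State \textbf{Step 1:} Let $W_0$ be the set of all nodes. Set $k:=0$ and $\hat z:=0$.
\State \textbf{Step 2:} Run Algorithm~\ref{alg:nal} on the subgraph induced by $W_k$, starting from the input data. Let $\hat z^{(k)}$ be the result.
\State \textbf{Step 3:} Find $t\in\{\zeta,\zeta^2,\dots,\zeta^q\}$ such that no computed norm $\|\hat z_i^{(k)}\|$ lies in $(\zeta t,t]$. Let $U_k$ be the set of nodes whose computed norm exceeds $t$. Set $\hat z_i:=\chi^k\hat z_i^{(k)}$ for $i\in U_k$.
\State \textbf{Step 4:} Obtain $W_{k+1}$ from $W_k$ by removing $U_k$ and all its neighbors. If the node $\tau$ is in $W_{k+1}$, set $k:=k+1$ and go to Step 2.
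\State \textbf{Step 5:} Write $\hat z=(\hat y,\hat x,\hat\tau)$. If $\hat\tau>0$, divide $\hat x$ and $\hat y$ by $\hat\tau$ and report ``optimal''. Otherwise, if $\sigma_b>0$ and $b^\top\hat y\ge-\epsilon\sigma_b/8$, report ``primal infeasible''. In the remaining case report ``dual infeasible''. Return $\hat x$ and $\hat y$.
\end{algorithmic}
\end{algorithm}

\begin{lemma}\label{lem:gap}
Under the precision condition of Theorem~\ref{thm:shadow}, Algorithm~\ref{alg:outer} reaches Step 5 after at most $q$ rounds. At that point there are $\tilde D$, $z=(y,x,\tau)$ and $s$ with the following properties.
\begin{enumerate}
\item[(i)] $\|\tilde D_{ij}-D^0_{ij}\|\le\epsilon a_{ij}/64$ on all edges. Also $\|\hat z_i-z_i\|\le\epsilon\|z_i\|/16$ at all nodes, and $\hat y=y$.
\item[(ii)] At free nodes $s_i=0$. At conic nodes, $z_j$ and $s_j$ lie in the cone and $\langle z_j,s_j\rangle=0$.
\item[(iii)] $\|(M_{\tilde D}z-s)_i\|\le\delta\sigma_i(z)/64$ at all nodes.
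\item[(iv)] $\tau>0$ or $\sigma_\tau(z)>0$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $z^{(k)}$, $s^{(k)}$ and $\tilde D^{(k)}$ be given by Theorem~\ref{thm:shadow} in round $k$. Since $\|z^{(k)}\|\ge0.9$, some computed norm exceeds $\zeta$. The other nodes cannot meet all $q$ intervals in Step 3. So $t$ exists, $U_k$ is nonempty, and there are at most $q$ rounds. We have $\|z_i^{(k)}\|\ge t/2$ on $U_k$ and $\|z_i^{(k)}\|\le2\zeta t$ on $W_k\setminus U_k$. The choice of $N$ gives $2\nu\mu\le(\zeta t)^2$.

Define $z'$ and $s'$ on $W_k$ as follows. Outside $U_k$, put $z_i'=0$ and $s_i'=s_i^{(k)}$. At the free nodes of $U_k$, change nothing. At a conic node $j\in U_k$, let $z_j'$ and $s_j'$ be the positive and negative spectral parts of $z_j^{(k)}-s_j^{(k)}$. They are orthogonal, and $z_j^{(k)}-z_j'=s_j^{(k)}-s_j'$. By self-duality and \eqref{eq:slack}, this common difference has squared norm
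\[
\langle z_j^{(k)}-z_j',\,s_j^{(k)}-s_j'\rangle\le\langle z_j^{(k)},s_j^{(k)}\rangle\le(\zeta t)^2 .
\]
Hence $t/4\le\|z_i'\|\le2\sqrt d$ on $U_k$. All blocks have norm at most $2$, so \eqref{eq:slack} yields
\begin{equation}\label{eq:oneround}
\|(M_{\tilde D^{(k)}}z'-s')_i\|\le(4q+2)\zeta t\qquad(i\in W_k).
\end{equation}

We now combine the rounds. Put $z_i=\chi^kz_i'$ on $U_k$. Put $s_i=\chi^ks_i'$ at those nodes of $W_k$ that have a neighbor in $U_k$. All other components of $z$ and $s$ are zero. Put $\tilde D=\tilde D^{(k)}$ on the edges within $W_k$ that meet $U_k$, and $\tilde D=D^0$ on the remaining edges. These definitions concern disjoint sets for different $k$. Properties (i) and (ii) follow from the bounds above, and (iv) is the stopping rule in Step 4.

For (iii), suppose first that $i$ has no neighbor in any $U_k$. Then both sides vanish. Otherwise let $k$ be the first round in which $i$ has such a neighbor. Then $i\in W_k$. Indeed, $i$ was not removed earlier as a neighbor, and if it belonged to an earlier set $U_{k'}$, its neighbors would have been removed with it. Earlier rounds contribute nothing to $(M_{\tilde D}z)_i$. Later rounds contribute at most $4q\sqrt d\,\chi^{k+1}\le q\zeta t\chi^k$. By \eqref{eq:oneround}, the residual at $i$ is at most $7q\zeta t\chi^k$. On the other hand, $\sigma_i(z)\ge a_{\min}t\chi^k/4$. The ratio is at most $28q\zeta/a_{\min}\le\delta/64$.
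\end{proof}

We can now prove the main result.

\begin{theorem}\label{thm:main}
There is an absolute constant $C$ such that the following holds for every instance of \eqref{eq:PD}. Let $0<\delta\le\epsilon\le\frac12$, $L=\ln(d\Gamma/\delta)$ and
\[
\uu\le\frac{\epsilon}{Cd^CL}.
\]
Then Algorithm~\ref{alg:outer} stops after $\OO(\sqrt\nu\,q^2L)$ Newton steps, and its linear systems have condition number $\OO(d^7L/\epsilon)$. There are data $(\tilde\A,\tilde b,\tilde c)$ that are $\epsilon$-close to the input, and vectors $x\in\K$, $y\in\R^m$ and $s\in\K$, such that the output satisfies
\[
\|\hat x_j-x_j\|\le\epsilon\|x_j\|,\qquad|\hat y_i-y_i|\le\epsilon|y_i|\qquad\text{for all }i,j,
\]
and the reported alternative holds:
\begin{enumerate}
\item[(a)] \emph{Optimal.} We have $\langle x,s\rangle=0$ and, for all $i$ and $j$,
\begin{align*}
|(\tilde\A x-\tilde b)_i|&\le\delta\Bigl(|b_i|+\sum\nolimits_j\|A_{ij}\|\,\|x_j\|\Bigr),\\
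\|(\tilde\A^*y+s-\tilde c)_j\|&\le\delta\Bigl(\|c_j\|+\sum\nolimits_i\|A_{ij}\|\,|y_i|\Bigr),\\
|\langle\tilde c,x\rangle-\tilde b^\top y|&\le\delta\Bigl(\sum\nolimits_j\|c_j\|\,\|x_j\|+\sum\nolimits_i|b_iy_i|\Bigr).
\end{align*}
\item[(b)] \emph{Primal infeasible.} We have $\tilde\A^*y+s=0$ and $\tilde b^\top y>0$.
\item[(c)] \emph{Dual infeasible.} We have $\tilde\A x=0$ and $\langle\tilde c,x\rangle<0$.
\end{enumerate}
\end{theorem}

\begin{proof}
Since $1/\rho=\OO(d^2L/\epsilon)$, the precision condition of Theorem~\ref{thm:shadow} holds. There are at most $qN$ Newton steps, and Theorem~\ref{thm:cond} bounds the condition numbers. Take $\tilde D$, $z$ and $s$ from Lemma~\ref{lem:gap}. By its part (i), $\hat\tau>0$ exactly when $\tau>0$.

If $\tau>0$, then $s_\tau=0$. Divide $z$ and $s$ by $\tau$. As $a_{ij}\le2\|D^0_{ij}\|$, the three groups of rows in part (iii) give (a). Part (i) gives the bounds on $\hat x$ and $\hat y$.

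Let $\tau=0$, and suppose that the algorithm reports primal infeasibility. Allowing for rounding in the test, $b^\top y\ge-\epsilon\sigma_b/4$ and $\sigma_b>0$. For $b_i\ne0$, redefine $\tilde b_i=b_i+\frac\epsilon2a_{i\tau}\operatorname{sign}(y_i)$. Then $\tilde b^\top y>0$. The residual $r_j=(\tilde\A^*y+s)_j$ has norm at most $\delta\sigma_j/64$, where $\sigma_j=\sum_ia_{ij}|y_i|$. If $r_j\ne0$, subtract $a_{ij}\operatorname{sign}(y_i)r_j/\sigma_j$ from each $\tilde A_{ij}$ that lies on an edge. This removes the residual and proves (b).

In the remaining case, part (iii) at the node $\tau$ gives
\[
\langle\tilde c,x\rangle\le\bigl(\tilde b^\top y+\delta\sigma_b/64\bigr)+\delta\sigma_c/64 .
\]
If $\sigma_b=0$, the bracket vanishes, and $\sigma_c>0$ by part (iv). If $\sigma_b>0$, the failed test gives $b^\top y<-\epsilon\sigma_b/16$, so the bracket is negative. This again forces $\sigma_c>0$, because $\sigma_c=0$ would imply $\langle\tilde c,x\rangle=0$. In both cases, subtracting $\delta a_{\tau j}x_j/(32\|x_j\|)$ from $\tilde c_j$, wherever $c_j$ and $x_j$ are nonzero, makes $\langle\tilde c,x\rangle$ negative. The residual $r_i=(\tilde\A x)_i$ has modulus at most $\delta\sigma_i/64$, where $\sigma_i=\sum_ja_{ij}\|x_j\|$. If $r_i\ne0$, subtract $a_{ij}r_ix_j/(\sigma_i\|x_j\|)$ from $\tilde A_{ij}$ on each edge with $x_j\ne0$. This proves (c).

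In all cases each block has moved by at most $\epsilon a_{ij}/2\le\epsilon\|D^0_{ij}\|$, and zero blocks are untouched.
\end{proof}

\begin{remark}\label{rem:exact}
The last argument, which is that of Oettli and Prager, also removes the first two residuals in (a). Thus $(x,y,s)$ solves exactly a system
\[
\A_1x=b',\qquad \A_2^*y+s=c',\qquad x,s\in\K,\qquad\langle x,s\rangle=0,
\]
whose data are $2\epsilon$-close to the input. Separate perturbations of the two copies of $\A$ are customary in componentwise analysis, as for least squares \cite{Bjorck}. Here corresponding blocks of $\A_1$ and $\A_2$ differ by at most $2\delta\|A_{ij}\|$, and $\delta$ costs only $\log_2\ln(1/\delta)$ bits. For a feasibility problem, where $c=0$, only one copy matters. The algorithm then yields an exact feasible point or an exact Farkas certificate for $2\epsilon$-close data.
\end{remark}

Taking $\delta$ much smaller than $\uu$ gives exact information about the unperturbed problem. Call a basis of an LP \emph{$\epsilon$-robust} if, for all $\epsilon$-close data, its basis matrix is nonsingular and its basic variables and nonbasic reduced costs are positive. The reciprocal of the supremum of such $\epsilon$ is the componentwise analogue of the condition number in \cite{CC}.

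\begin{corollary}\label{cor:basis}
Suppose that an LP has a $2\epsilon$-robust basis $I$, where $\epsilon\le\frac14$. For a suitable $\delta$, Algorithm~\ref{alg:outer} returns a vector $\hat x$ whose support is exactly $I$. It uses $\Pi\ln(\Gamma/\epsilon)$ arithmetic operations and a significand of
\[
\log_2(1/\epsilon)+\log_2\ln(\Gamma/\epsilon)+\OO(\ln d)\quad\text{bits}.
\]
\end{corollary}

\begin{proof}
Put $R=(8d\Gamma/\epsilon)^d$ and $\delta=R^{-C'}$, with $C'$ a large absolute constant. Then $L=\OO(d\ln(d\Gamma/\epsilon))$, which gives the stated costs. The data in Theorem~\ref{thm:main} have an optimal basic solution $(x^*,y^*,s^*)$ with basis $I$. Hence alternative (a) holds.

By Cramer's rule, $x_j^*$ for $j\in I$ and $s_j^*$ for $j\notin I$ are minors of the data divided by $\det\tilde A_I$. Let each datum vary as $\tilde D_{ij}+t_{ij}\epsilon D^0_{ij}$, with $|t_{ij}|\le1$. Each of these minors, and $\det\tilde A_I$, is then a multilinear polynomial in $t$ that does not vanish on the cube. Its modulus at $t=0$ is the mean of its modulus over the vertices, which bounds the modulus of every coefficient. A nonzero coefficient of top degree has modulus at least $(\epsilon/(4\Gamma))^d$. Since all minors have modulus at most $(2d)^d$, the numbers $x_j^*$ and $s_j^*$ above are at least $1/R$. Likewise, the entries of $x^*$, $y^*$, $s^*$ and $\tilde A_I^{-1}$ have modulus at most $R$.

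Let $Z=1+\|x\|_1+\|y\|_1$. Each residual in (a) is at most $\delta Z$, and
\[
s^\top x^*+x^\top s^*=(\tilde c^\top x-\tilde b^\top y)+(\tilde A^\top y+s-\tilde c)^\top x^*-(\tilde Ax-\tilde b)^\top y^* .
\]
So $s_j$ for $j\in I$ and $x_j$ for $j\notin I$ are at most $R^{\OO(1)}\delta Z$. Solving the equations for the other variables gives $\|(x,y,s)-(x^*,y^*,s^*)\|_1\le R^{\OO(1)}\delta Z$. For large $C'$, this implies first that $Z\le R^{\OO(1)}$, and then that the distance is below $1/R$. Thus $x_j>0$ on $I$ and $s_j>0$ off $I$. By complementarity $x$ has support $I$, and so does $\hat x$.
\end{proof}

\section{Conclusion}\label{sec:conclusion}

Using the data as the multiplier of an augmented Lagrangian replaces the ill-conditioning of path following by a slow relative drift of the blocks. The resulting method keeps the short-step rate, and its precision depends on $\mu$ only through $\log_2\ln(1/\mu)$ bits. It solves every symmetric cone program with small componentwise backward error in polynomially many operations.

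The results have three limitations. Within a Lorentz or semidefinite block, perturbations are measured in norm. The polynomial factors have not been optimized, and no numerical experiments are reported. Finally, we have not shown that $\delta=0$, and hence $\A_1=\A_2$ in Remark~\ref{rem:exact}, can be reached in polynomial time at this precision on all inputs.

\appendix
\section{Proof of Lemma~\ref{lem:jacobi}}\label{app:jacobi}

The argument carries the analysis of Demmel and Veseli\'c \cite{DV} over to Jordan algebras.

\begin{proof}
Put $h=S_xx-e$. This vector has zero diagonal and hence zero trace. Define
\[
\Psi(x)=\ln\det\bar x-\ln\det x=\phi(e+h)\ge0 .
\]
Apply \eqref{eq:sc3} to $\phi$ at $e$. It shows that initially $\Psi\le0.024$, and that $\Psi\le0.024$ implies $\off(x)\le\frac14$.

The procedure stops when all computed coordinates of $h$ have modulus at most $1/(20\sqrt d)$. Then $\off(x)\le\frac1{10}$. Otherwise it selects a coordinate $\alpha$ that violates this test, so that $|h_\alpha|\ge1/(21\sqrt d)$. Let $\ee_\alpha\in\V_{kl}$, where $x_{(k)}\ge x_{(l)}$. Put
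\[
w=\sqrt2\,\ee_\alpha,\qquad\gamma=\tfrac12\langle x,w\rangle,\qquad
t=\frac{2\gamma}{x_{(k)}-x_{(l)}+\sqrt{(x_{(k)}-x_{(l)})^2+4\gamma^2}} .
\]
Then $\gamma^2=\frac12h_\alpha^2x_{(k)}x_{(l)}\le x_{(k)}x_{(l)}$. As $|t|$ is nondecreasing in $|\gamma|$, it follows that
\begin{equation}\label{eq:angle}
|t|\le\sqrt{x_{(l)}/x_{(k)}} .
\end{equation}
Let $c_0=(1+t^2)^{-1/2}$ and $s_0=tc_0$. Both are computed with relative error $\OO(\uu)$, since the only subtraction involves two stored numbers. Define
\[
v=c_0(f_k-f_l)+s_0w+\sum_{k'\ne k,l}f_{k'} .
\]
Since $w^2=f_k+f_l$, we have $v^2=e$. Thus $Q=P(v)=2\Ly(v)^2-I$ is a reflection. We apply it by two multiplications with $\Ly(v)$. As $\|\Ly(v)\|\le1$, the normwise relative error is at most $\Pi\uu$ for any vector.

\emph{The exact step.} The frame and $w$ span a subalgebra that contains $v$. It is the product of the $2\times2$ real symmetric matrices and of $r-2$ copies of $\R$. The symmetric map $Q$ preserves this subalgebra, and so commutes with the orthogonal projection onto it. It fixes the $f_{k'}$ with $k'\ne k,l$. On the matrix factor it is conjugation by $\left(\begin{smallmatrix}c_0&s_0\\s_0&-c_0\end{smallmatrix}\right)$, which diagonalizes $\left(\begin{smallmatrix}x_{(k)}&\gamma\\\gamma&x_{(l)}\end{smallmatrix}\right)$. Since $\det(Qx)=\det x$,
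\[
\Psi(Qx)=\Psi(x)+\ln(1-h_\alpha^2/2)\le\Psi(x)-1/(882d).
\]

\emph{Rounding errors.} The matrix $\Ly(v)$ is the sum of a diagonal matrix and of $s_0\Ly(w)$. Its diagonal is computed with absolute error $\OO(\uu)$, and its other entries with relative error $\OO(\uu)$. Let $F$ be the identity plus the entrywise absolute value of $\Ly(v)$. The error $\Delta$ in $Qx$ is bounded entrywise by $\Pi\uu F^2$ applied to the entrywise absolute value of $x$.

A nonzero entry of $\Ly(w)$ connects two Peirce spaces on which the values of $S_x$ differ by the factor $(x_{(k)}/x_{(l)})^{1/2}$. Because $\|\Ly(w)\|\le1$, inequality \eqref{eq:angle} shows that all entries of $S_xFS_x^{-1}$ are at most $2$. Therefore
\[
\|S_x\Delta\|\le\Pi\uu\|S_xx\|\le\Pi\uu,\qquad\|S_xQS_x^{-1}\|\le\Pi .
\]
The computed vector is $Q(x+\Delta x)$ with $\Delta x=Q\Delta$, and \eqref{eq:diag} gives $\|P(x)^{-1/2}\Delta x\|\le\Pi\uu$.

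In the cone order, the computed vector therefore lies between $(1-\Pi\uu)Qx$ and $(1+\Pi\uu)Qx$. Its determinant and diagonal entries differ from those of $Qx$ by relative amounts at most $\Pi\uu$. Each step thus lowers $\Psi$ by at least $1/(1000d)$. The bound $\off(x)\le\frac14$ persists, and there are at most $24d$ steps.
\end{proof}

\end{document}
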